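\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\PX}{P_X}
\newcommand{\QX}{Q_X}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ec}{\mathcal E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
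\newtheorem{assumption}{Assumption}

\title{Calibration with an Unknown Sketch:\\
Irrelevant Covariate Shift Costs Only Its Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the law of a score depends on the covariates only through a linear sketch, conformal prediction under covariate shift has to correct only the shift inside that sketch. We show that the sketch need not be known. Let the source be log-concave with a $\beta$-smooth potential, and let the target be arbitrary, possibly singular. Our main result is a dimension-free change-of-measure inequality for the difference of two functions of two sketches. It replaces the usual factor $1+\chi^2(\QX\|\PX)$ by $K=B(1+\beta W^2)$, where $B$ bounds the two sketched likelihood ratios and $W$ is the Wasserstein size of the shift they discard. There is no condition on the functions, on the dimensions of the sketches or on the angles between them. If one of $J$ such sketches is sufficient, then $m$ source labels give target coverage error $O(\sqrt{K\log J/m})$ for every response kernel, and this is minimax up to a power of $\log\log J$. Searching over all subspaces costs a fixed polynomial times the sample size needed when the sketch is known. The leakage of any candidate can be certified without target labels, and it is bounded by the information that the candidate loses on the source. Without log-concavity the cost can be exponential, and under a standard lattice assumption no polynomial-time rule attains our guarantee.
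\end{abstract}

\section{Introduction}

Weighted conformal prediction \cite{tibshirani} carries a coverage guarantee from a source $\PX\otimes P_{Y|X}$ to a target $\QX\otimes P_{Y|X}$. Like other importance-weighting methods, it becomes informative only when the calibration size $m$ exceeds the typical target value of the likelihood ratio \cite{cd}. For a Gaussian mean shift of length $\mu$ that value is $e^{\mu^2/2}$. Pournaderi \cite{source} proposed to weight by the ratio of a compressed covariate, or \emph{sketch}. The coverage then falls short by at most a total-variation term, the \emph{leakage}, which is zero when the sketch is sufficient for the response. If a sufficient sketch sees a shift of length only $s$, the requirement drops to $e^{s^2/2}$.

This saving presupposes that a good sketch has been found. In \cite{source} a sketch is justified in one of three ways: by an accurate estimate of the index in a smooth single-index model, by labelled target data, or by a source-data certificate whose error bound involves the full chi-square divergence again. We ask what can be done if we know only that a sufficient sketch with a small shift \emph{exists}.

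\paragraph{A two-dimensional example.}
Take $\PX=N(0,I_2)$ and $\QX=N((0,\mu),I_2)$ with $\mu$ large. Suppose that the response is either $X_1$ or $X_1+X_2/\mu$, plus standard Gaussian noise. Each model has a one-dimensional sufficient sketch that is shifted by at most one unit. The two target response laws are a unit apart, while about $\mu^2$ source observations are needed to tell the models apart. Ignorance of the sketch therefore costs at least $\mu^2$. With arbitrary link functions and sketches of any dimension, the cost could conceivably climb back to $e^{\mu^2/2}$.

\paragraph{The obstacle.}
For some source laws it does become exponential.

\begin{example}[Two clusters]\label{ex:clusters}
Let $\PX=\frac12N((D,D),I_2)+\frac12N((-D,-D),I_2)$ and $\QX=N((D,-D),I_2)$. On each coordinate axis the sketched likelihood ratio is at most $2$. The functions $f=\ind\{x_1>0\}$ and $f'=\ind\{x_2>0\}$ differ with source probability at most $e^{-D^2/2}$, but with target probability tending to one as $D\to\infty$. So the models $Y=f(X)+\text{noise}$ and $Y=f'(X)+\text{noise}$ need different thresholds on the target, and separating them takes at least order $e^{D^2/2}$ source labels. If the relevant axis were known, a sample size independent of $D$ would do.
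\end{example}

\paragraph{This paper.}
We prove that for a smooth log-concave source the behaviour of the first example is the worst possible, whatever the target. Write $K=B(1+\beta W^2)$. Here $B$ bounds the sketched ratio, $W$ is the Wasserstein distance between target and source on the fibres of the sketch, and $\beta$ is the smoothness of the source potential. For a Gaussian mean shift, $\beta=1$ and $W\le\mu$.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{A two-sketch inequality (Theorem~\ref{thm:main}).} For any functions $f,f'$ of two such sketches,
\[
\E_{\QX}|f-f'|\le6\sqrt K\,\norm{f-f'}_{L^2(\PX)} .
\]
Overlap is required on each sketch separately, and the target may be singular on their joint span. Consequently, once one such sketch is sufficient, the leakage of every other is controlled by a source quantity (Corollary~\ref{cor:leak}).
\item \textbf{Calibration without the sketch (Theorem~\ref{thm:cal}).} A rule that knows the covariate laws and sees $m$ source labels has coverage error $O(\sqrt{K\log J/m})$ when one of $J$ candidates is sufficient. For all subspaces of dimension at most $k$ in $\R^d$, $\log J$ becomes $kd$ up to logarithms. The link is arbitrary, $k$ may be as large as $d$, and neither the link nor the subspace is estimated. Up to logarithms the sample size is linear in $B$, and order $B$ is necessary even when the sketch is known (Proposition~\ref{prop:known}).
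\item \textbf{Matching limits (Theorems~\ref{thm:lb} and \ref{thm:hard}).} The whole product $B\cdot(1+\beta W^2)\cdot\log J$ is necessary, up to a power of $\log\log J$. Under the hardness of continuous learning with errors, superpolynomial computation is necessary too.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} proves the inequality and derives the calibration rule. Section~\ref{sec:gauss} treats Gaussian mean shifts, Section~\ref{sec:lb} gives the lower bounds, and Section~\ref{sec:disc} lists open problems. Appendix~\ref{app:lb} contains the minimax construction, and Appendix~\ref{app:facts} states the standard facts (F1)--(F5) used in the proofs.

\section{Related work}\label{sec:related}

The closest work is \cite{source}, from which we take sketched calibration, leakage and sufficiency for a score. Calibration rates under the full likelihood ratio are studied in \cite{isaev,pournaderi}. Weighting on a learned representation is analysed by Stojanov et al.\ \cite{stojanov} and by Jiao et al.\ \cite{jiao}, who quantify how insufficiency of the representation affects target risk. In causal inference, Luo, Zhu and Ghosh \cite{luo} use an estimated sufficient subspace to weaken the overlap condition. These approaches learn the representation. Theorem~\ref{thm:cal} assumes no signal strength or identifiability that would make this possible.

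A representation with small source error and matching source and target marginals can still fail on the target, as shown by Zhao et al.\ \cite{zhao} and by Johansson, Sontag and Ranganath \cite{johansson}. Example~\ref{ex:clusters} is in the spirit of their examples. Bhattacharjee, Rittler and Chaudhuri \cite{brc} assume that a class of feature maps contains a good one, and give conditions under which target labels are or are not needed. Corollary~\ref{cor:leak} excludes this failure quantitatively for linear maps of a smooth log-concave source. The nearest inequalities that we know are those of Dong and Ma \cite{dongma} and of Kalavasis, Zadik and Zampetakis \cite{kzz}. The former treat additive models on fixed groups of discrete or Gaussian features, with constants that deteriorate as the groups become collinear. The latter treat low-degree polynomials. An unknown sketch requires a bound for arbitrary functions that is uniform over pairs of subspaces, including nearly equal ones.

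Several tools are borrowed. Bounding a negative Sobolev norm by a Wasserstein distance through McCann's displacement interpolation \cite{mccann} is an argument of Loeper \cite{loeper}. The contraction in Lemma~\ref{lem:blocks} is a Dobrushin-type argument for Gibbs samplers, for which stronger results are in \cite{alz}. Estimating a linear functional on a union of convex classes through pairwise estimators follows Cai and Low \cite{cailow} and Juditsky and Nemirovski \cite{jn}. The minimax bound uses moment matching \cite{lns}, and the hardness proof uses the periodic single-index models of \cite{brst,szb}. The new step is to transport between two sketches in a metric adapted to the pair.

\section{Background: leakage and the price of a known sketch}\label{sec:background}

\subsection{Notation and conventions}

A \emph{sketch} is a linear subspace $V\subseteq\R^d$, with orthogonal projection $\Pi_V$ and sketched covariate $Z=\Pi_VX$. The source and target laws of $Z$ are $P_V$ and $Q_V$. The sketched ratio $w_V$ is the density of the absolutely continuous part of $Q_V$ with respect to $P_V$, set to $+\infty$ on a $P_V$-null set that carries the singular part. We regard it as a function of $x$. Let $\Hc_V$ be the space of Borel functions $f$ with $\E_{\PX}f^2<\infty$ and $f(x)=f(\Pi_Vx)$ for every $x$. Norms and inner products of functions are those of $L^2(\PX)$ unless stated otherwise. $W_2$ is the quadratic Wasserstein distance, and $C$ denotes absolute constants.

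\subsection{Setting}

The calibration pairs $(X_l,Y_l)_{l\le m}$ are i.i.d.\ from $P=\PX\otimes P_{Y|X}$, and the test pair follows $Q=\QX\otimes P_{Y|X}$, with $Y\in\R$. A score $S=S(X,Y)$ is fixed in advance, and $S_l=S(X_l,Y_l)$. The set $\{y:S(x,y)\le q\}$ has target coverage $F(q):=Q\{S\le q\}$. A \emph{threshold rule} maps the calibration data, and possibly independent randomness, to $\widehat q\in[-\infty,\infty]$. It may use $\PX$ and $\QX$. Its \emph{risk} is $\E|F(\widehat q)-(1-\alpha)|$.

\begin{assumption}[Smooth log-concave source]\label{ass:source}
$\PX$ has density $p=e^{-U}$, where $U\in C^2(\R^d)$ and $0\preceq\nabla^2U\preceq\beta I$.
\end{assumption}

This covers every nondegenerate Gaussian law and all products of logistic laws. We do not assume $\QX\ll\PX$.

A sketch $V$ is \emph{sufficient for the response} if $P_{Y|X=x}$ is a function of $\Pi_Vx$. It is \emph{sufficient for the score} if the conditional law of $S$ given $X=x$ is such a function. If $V$ is sufficient for the response and the score uses $x$ only through $\Pi_{V_0}x$, then $V+V_0$ is sufficient for the score. The leakage of $V$ is
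\[
\Delta_V:=\E_{Q_V}\TV(Q_{Y|Z},P_{Y|Z}).
\]
By \cite[Thm.\ 4.4]{source}, when $\QX\ll\PX$, weighted conformal prediction on $(Z,Y)$ with weights $w_V$ has target coverage at least $1-\alpha-\Delta_V$.

\subsection{The price of a known sketch}

The following benchmark is a form of the lower bound of Chatterjee and Diaconis \cite{cd}. It holds for every pair of covariate laws and every sketch.

\begin{proposition}\label{prop:known}
Let $S=Y$, $\tau=\QX\{w_V>B\}$ and $m\le B/2$. Every threshold rule, even one that knows $V$, has risk at least $\frac14\min\{\alpha,\tau(1-\alpha)\}$ for some kernel for which $V$ is sufficient.
\end{proposition}

\begin{proof}
The set $A=\{w_V>B\}$ has source probability at most $1/B$. Under kernel $0$ let $Y$ be uniform on $[0,1]$. Under kernel $1$ change this to the uniform law on $[1,2]$ when $x\in A$. The two laws of the calibration sample are within $m/B\le\frac12$ in total variation. On $[0,1]$ the coverages are $F_0(q)=q$ and $F_1(q)=(1-\tau)q$. The two absolute coverage errors therefore sum to at least $\tau(1-\alpha)$ when $q\le1$, and to at least $\alpha$ when $q>1$. Apply (F5).
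\end{proof}

\section{Calibration with an unknown sketch}\label{sec:main}

Assumption~\ref{ass:source} is in force throughout this section.

\subsection{Definition}

\begin{definition}[Affordable sketch]\label{def:afford}
Let $B\ge1$ and $W,\tau\ge0$. A sketch $V$ is \emph{$(B,W,\tau)$-affordable} if $\QX\{w_V>B\}\le\tau$ and
\[
W_V^2:=\int_{\{w_V\le B\}}W_2^2\bigl(Q_{X|Z=z},P_{X|Z=z}\bigr)\dd Q_V(z)\le W^2 .
\]
We write $K:=B(1+\beta W^2)$.
\end{definition}

Affordability involves only the covariate laws. The first condition is the one that Proposition~\ref{prop:known} imposes on a known sketch. The second holds automatically with a moderate value of $W$.

\begin{proposition}[Size of the discarded shift]\label{prop:W}
Let $V$ be any sketch.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(i)] If $\E_{\PX}\norm X^2$ and $\E_{\QX}\norm X^2$ are at most $R^2$, then $W_V\le CR\log(eB)$.
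\item[(ii)] If $\nabla^2U\succeq\beta_0I$ with $\beta_0>0$, then $W_V^2\le2\KL(\QX\|\PX)/\beta_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\nu=w_V\ind\{w_V\le B\}\PX$, a measure of mass at most one. Coupling the fibre laws independently gives $W_V\le R+(\int\norm x^2\dd\nu)^{1/2}$. With $r=\log(eB)$, H\"older's inequality and (F3) give
\[
\int\norm x^2\dd\nu\le\bigl(B\,\E_{\PX}\norm X^{2r}\bigr)^{1/r}\le Cr^2R^2 .
\]
(ii) Each fibre law $P_{X|Z=z}$ has a potential with Hessian at least $\beta_0I$. Apply (F4) on each fibre, integrate, and use the chain rule for relative entropy.
\end{proof}

\subsection{Why the discarded shift is a transport cost}

Suppose that $f\in\Hc_V$ and $f'\in\Hc_{V'}$ nearly agree on the source. Then $f$ is constant along $V^\perp$ and nearly constant along $V'^\perp$. The first lemma turns this into stability under noise in both sets of directions.

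\begin{lemma}[Stability under adapted noise]\label{lem:blocks}
Let $\sigma^2=1/(2\beta)$, and let $X\sim\PX$, $\zeta\sim N(0,\sigma^2\Pi_{V^\perp})$ and $\zeta'\sim N(0,\sigma^2\Pi_{V'^\perp})$ be independent. For bounded $f\in\Hc_V$ and $f'\in\Hc_{V'}$,
\[
\E\Var\bigl(f(X)\mid X+\zeta+\zeta'\bigr)\le\tfrac43\norm{f-f'}^2 .
\]
\end{lemma}

\begin{proof}
Condition on $X+\zeta+\zeta'=u$. Until the last line, all moments and norms refer to this conditional law. The pair $(\zeta,\zeta')$ has density on $V^\perp\times V'^\perp$ proportional to
\[
\exp\Bigl(-U(u-\zeta-\zeta')-\frac{\norm\zeta^2+\norm{\zeta'}^2}{2\sigma^2}\Bigr).
\]
By convexity of $U$ and (F1), this law, and the conditional law of either block given the other, satisfy $\Var g\le\sigma^2\Lip(g)^2$.

Define $(Ag)(\zeta)=\E[g(\zeta')\mid\zeta]$. Its adjoint $A^*$ is conditional expectation in the other direction. For Lipschitz $g$ and a unit vector $v\in V^\perp$,
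\[
\partial_v(Ag)(\zeta)=\Cov\bigl(g(\zeta'),\ (\partial_vU)(u-\zeta-\zeta')\ \big|\ \zeta\bigr).
\]
Differentiation under the integral is allowed because $e^{-U}$ is bounded and $\nabla U$ grows at most linearly. Since $\partial_vU$ is $\beta$-Lipschitz, Cauchy--Schwarz gives $\Lip(Ag)\le\sigma^2\beta\Lip(g)=\frac12\Lip(g)$. The same holds for $A^*$.

Let $g$ be Lipschitz and centred, with norm one. Jensen's inequality for the spectral measure of $A^*A$ gives, for every $n\ge1$,
\[
\norm{Ag}^{2n}\le\langle g,(A^*A)^ng\rangle\le\norm{(A^*A)^ng}\le\sigma\Lip(g)\,4^{-n}.
\]
Taking $n$th roots and letting $n\to\infty$ yields $\norm{Ag}^2\le\frac14$. By density, $\Var(Ag)\le\frac14\Var g$ for all square-integrable $g$.

Now $f(X)=f(u-\zeta')$ depends only on $\zeta'$, while $f'(X)=f'(u-\zeta)$ depends only on $\zeta$. Hence
\[
\E\bigl(f(X)-f'(X)\bigr)^2\ge\E\Var\bigl(f(X)\mid\zeta\bigr)\ge\tfrac34\Var f(X).
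\]
Averaging over $u$ proves the lemma.
\end{proof}

The second lemma shows that a noise-stable function has nearly the same integral under two measures that are dominated by the source and close in the metric of the noise. It holds for every noise covariance, because linear maps preserve log-concavity. This is why the angles between the sketches will not appear.

\begin{lemma}[Transport below a log-concave law]\label{lem:transport}
Let $\Sigma\succ0$, and let $\xi\sim N(0,\Sigma)$ be independent of $X\sim\PX$. Let $\nu,\nu'\le B\PX$ be measures of equal mass $a$, with a coupling $\Gamma$, and put
\[
D^2=\int(x-x')^\top\Sigma^{-1}(x-x')\dd\Gamma(x,x').
\]
For bounded $f$, with $\Ec=\E\Var(f(X)\mid X+\xi)$,
\[
\Bigl|\int f\dd\nu-\int f\dd\nu'\Bigr|\le(2\sqrt a+D)\sqrt{B\Ec}.
\]
\end{lemma}

\begin{proof}
Only log-concavity of $\PX$ is used, so after a linear change of variables we may take $\Sigma=I$. We may also assume $a>0$. Let $\bar f(u)=\E[f(X)\mid X+\xi=u]$. This function is smooth, with $\nabla\bar f(u)=\Cov(f(X),X\mid X+\xi=u)$. By (F1) the conditional covariance matrix of $X$ is at most $I$, so
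\begin{equation}\label{eq:grad}
\norm{\nabla\bar f(u)}^2\le\Var\bigl(f(X)\mid X+\xi=u\bigr).
\end{equation}
Let $\rho_0,\rho_1,\bar p$ be the densities of $\nu,\nu',\PX$ convolved with $N(0,I)$. The density $\mathrm d\nu/\mathrm d\PX$ has squared norm at most $Ba$. Therefore
\begin{equation}\label{eq:ends}
\Bigl|\int f\dd\nu-\int\bar f\rho_0\Bigr|
=\Bigl|\E\Bigl[\frac{\mathrm d\nu}{\mathrm d\PX}(X)\bigl(f(X)-\bar f(X+\xi)\bigr)\Bigr]\Bigr|\le\sqrt{Ba\Ec},
\end{equation}
and the same bound holds for $\nu'$ and $\rho_1$.

Adding the same noise to both coordinates of $\Gamma$ couples $\rho_0$ and $\rho_1$ at cost $D^2$. So the optimal map $T=\nabla\phi$ of (F2) satisfies $\int\norm{T(x)-x}^2\rho_0(x)\dd x\le D^2$. Let $T_t=(1-t)\,\mathrm{id}+tT$, and let $\rho_t$ be the density of the image of $\rho_0$ under $T_t$. We have $\rho_0,\rho_1\le B\bar p$, and $\bar p$ is log-concave by (F1). Also $\det((1-t)I+tH)\ge(\det H)^t$ for $H\succeq0$. The Jacobian identity in (F2), used at times $t$ and $1$, thus gives for $\rho_0$-almost every $x$
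\[
\rho_t(T_tx)\le\rho_0(x)^{1-t}\rho_1(Tx)^t\le B\,\bar p(x)^{1-t}\,\bar p(Tx)^t\le B\,\bar p(T_tx).
\]
Hence $\rho_t\le B\bar p$ almost everywhere. By Cauchy--Schwarz and \eqref{eq:grad},
\[
\Bigl|\int\bar f(\rho_1-\rho_0)\Bigr|
=\Bigl|\int_0^1\!\!\int\bigl\langle\nabla\bar f(T_tx),T(x)-x\bigr\rangle\rho_0(x)\dd x\dd t\Bigr|
\le D\Bigl(B\int\norm{\nabla\bar f}^2\bar p\Bigr)^{1/2}\le D\sqrt{B\Ec}.
\]
Add the two bounds \eqref{eq:ends}.
\end{proof}

\subsection{Main result}

\begin{theorem}[Two-sketch inequality]\label{thm:main}
Let $\PX$ satisfy Assumption~\ref{ass:source} and let $\QX$ be any probability measure on $\R^d$. Let $V$ and $V'$ be $(B,W,\tau)$-affordable, and put $G=\{w_V\le B,\ w_{V'}\le B\}$, so that $\QX(G)\ge1-2\tau$. Then, for all $f\in\Hc_V$ and $f'\in\Hc_{V'}$,
\begin{equation}\label{eq:main}
\int_G|f-f'|\dd\QX\ \le\ 6\sqrt{B(1+\beta W^2)}\ \norm{f-f'}_{L^2(\PX)} .
\end{equation}
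\end{theorem}

\begin{proof}
Clipping $f$ and $f'$ to $[-n,n]$ does not increase $|f-f'|$. By Fatou's lemma we may therefore assume that both are bounded. Put $h=f-f'$.

\emph{Step 1: move the target along each family of fibres.} Let $X\sim\QX$. On $\{w_V(X)\le B\}$, use an optimal coupling of the two fibre laws over $\Pi_VX$, chosen measurably by (F2), to draw a point $X+e$ with $e\in V^\perp$. Set $e=0$ otherwise. Then $\E\norm e^2\le W^2$, and
\[
\Prob\{X+e\in\cdot\,,\ w_V(X)\le B\}=w_V\ind\{w_V\le B\}\PX\le B\PX .
\]
Draw $e'\in V'^\perp$ in the same way, independently of $e$ given $X$. For a Borel set $A\subseteq G$, let $\nu$ and $\nu'$ be the laws of $X+e$ and $X+e'$ restricted to the event $\{X\in A\}$. Both have mass $a=\QX(A)$, and both are at most $B\PX$. Since $f(X)=f(X+e)$ and $f'(X)=f'(X+e')$,
\begin{equation}\label{eq:split}
\int_Ah\dd\QX=\int f\dd(\nu-\nu')+\int h\dd\nu',
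\qquad\Bigl|\int h\dd\nu'\Bigr|\le\sqrt{Ba}\,\norm h .
\end{equation}

\emph{Step 2: the adapted metric.} With $\sigma^2=1/(2\beta)$ and $\eta>0$, let
\[
\Sigma_\eta=\sigma^2(\Pi_{V^\perp}+\Pi_{V'^\perp})+\eta^2I .
\]
For every $v\in\R^d$,
\[
|\langle v,e-e'\rangle|\le\norm{\Pi_{V^\perp}v}\norm e+\norm{\Pi_{V'^\perp}v}\norm{e'}
\le\sigma^{-1}(v^\top\Sigma_\eta v)^{1/2}\bigl(\norm e^2+\norm{e'}^2\bigr)^{1/2}.
\]
Taking $v=\Sigma_\eta^{-1}(e-e')$ gives $(e-e')^\top\Sigma_\eta^{-1}(e-e')\le2\beta(\norm e^2+\norm{e'}^2)$. So $(X+e,X+e')$ couples $\nu$ and $\nu'$ at a cost, in the sense of Lemma~\ref{lem:transport}, of at most
\[
D_A^2:=2\beta\,\E\bigl[(\norm e^2+\norm{e'}^2)\ind\{X\in A\}\bigr].
\]

\emph{Step 3: apply the lemmas.} Let $X_0\sim\PX$, let $\zeta,\zeta'$ be as in Lemma~\ref{lem:blocks}, and let $\zeta''\sim N(0,I)$, all independent. Put $O_\eta=X_0+\zeta+\zeta'+\eta\zeta''$ and $\Ec_\eta=\E\Var(f(X_0)\mid O_\eta)$. For bounded continuous $g$,
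\[
\Ec_\eta\le\E\bigl(f(X_0)-g(O_\eta)\bigr)^2\longrightarrow\E\bigl(f(X_0)-g(O_0)\bigr)^2\qquad(\eta\to0).
\]
Such $g$ are dense in $L^2$ of the law of $O_0$. Hence $\limsup_{\eta\to0}\Ec_\eta\le\Ec_0\le\frac43\norm h^2$ by Lemma~\ref{lem:blocks}. Lemma~\ref{lem:transport} and \eqref{eq:split} now give
\[
\Bigl|\int_Ah\dd\QX\Bigr|\le\sqrt B\,\norm h\Bigl[\Bigl(1+\frac4{\sqrt3}\Bigr)\sqrt a+\frac2{\sqrt3}D_A\Bigr].
\]
Add these bounds for $A=G\cap\{h>0\}$ and $A=G\cap\{h<0\}$. The two values of $\sqrt a$ sum to at most $\sqrt2$, and the two values of $D_A$ sum to at most $\sqrt{8\beta}\,W$. The total is at most $\sqrt B\,\norm h\,(4.7+3.3\sqrt\beta\,W)$. Since $4.7^2+3.3^2<36$, Cauchy--Schwarz gives \eqref{eq:main}.
\end{proof}

\subsection{Leakage is bounded by source information}

The first consequence applies to a sketch and a predictor obtained by any method, including one that knows neither covariate law.

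\begin{corollary}\label{cor:leak}
Suppose that some $(B,W,\tau)$-affordable sketch is sufficient for the response. Let $V'$ be any $(B,W,\tau)$-affordable sketch, and let $\widehat P_x$ be any response kernel that depends only on $\Pi_{V'}x$. Then
\[
\E_{\QX}\TV\bigl(P_{Y|X},\widehat P_X\bigr)\le2\tau+8\sqrt{K\,\E_{\PX}\KL\bigl(P_{Y|X}\|\widehat P_X\bigr)} .
\]
In particular, with $I_P$ the conditional mutual information under the source,
\[
\Delta_{V'}\le2\tau+8\sqrt{K\,I_P(Y;X\mid\Pi_{V'}X)} .
\]
\end{corollary}

\begin{proof}
For a finite Borel partition of $\R$, let $f(x)$ and $f'(x)$ be the vectors of square roots of the cell probabilities under $P_{Y|X=x}$ and $\widehat P_x$. The total variation on the partition is at most $\norm{f(x)-f'(x)}$, and $\norm{f(x)-f'(x)}^2\le\KL(P_{Y|X=x}\|\widehat P_x)$. For a standard Gaussian vector $g$ we have $\norm v=\sqrt{\pi/2}\,\E|\langle g,v\rangle|$. Apply \eqref{eq:main} to $\langle g,f\rangle$ and $\langle g,f'\rangle$, average over $g$ and use Jensen's inequality:
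\[
\int_G\norm{f(x)-f'(x)}\dd\QX(x)\le6\sqrt{\pi K/2}\,\bigl(\E_{\PX}\norm{f(X)-f'(X)}^2\bigr)^{1/2}.
\]
Refine the partitions so that they generate the Borel sets, and use monotone convergence. The complement of $G$ contributes at most $2\tau$, which proves the first claim. For the second, take $\widehat P_x$ to be the source law of $Y$ given $\Pi_{V'}X=\Pi_{V'}x$, and use convexity of total variation on each fibre.
\end{proof}

The quantity under the root in the first bound is $K$ times the excess log-loss on the source. Among affordable sketches, a good fit on the source thus forces small leakage on the target.

\subsection{Glued weights and the calibration rule}

Making the source loss small may need a sample exponential in $\dim V$, and for arbitrary links no sample size is enough. Calibration asks for less. We use the dual form of \eqref{eq:main}, which provides one weight that is correct for two sketches at once.

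\begin{proposition}[Glued weights]\label{prop:glue}
In the setting of Theorem~\ref{thm:main} there is a function $\psi_{V,V'}=\psi_{V',V}$, determined by the covariate laws and $B$, such that $\norm{\psi_{V,V'}}\le6\sqrt K$ and
\[
\langle\psi_{V,V'},h\rangle=\int_Gh\dd\QX\qquad\text{for all }h\in\Hc_V+\Hc_{V'} .
\]
For $V'=V$ it equals $w_V\ind\{w_V\le B\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:main}, the right-hand side depends only on the class of $h$ in $L^2(\PX)$ and is a linear functional of norm at most $6\sqrt K$. Take its Riesz representer in the closure of $\Hc_V+\Hc_{V'}$.
\end{proof}

These weights may be negative. For a finite family of candidates nothing more is needed. To discretise an infinite family we use a mild condition whose constant enters only through a logarithm.

\begin{assumption}[Regularity of the target or of the link]\label{ass:reg}
Both $\E_{\PX}\norm X^2$ and $\E_{\QX}\norm X^2$ are at most $R^2$. For the sufficient sketch $V$, at least one of the following holds:
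\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item[(i)] translating $Q_V$ by any $v\in V$ moves it by at most $\Lambda\norm v$ in total variation;
\item[(ii)] the law of $S$ given $X=x$ is $\Lambda$-Lipschitz in $x$ in total variation.
\end{enumerate}
\end{assumption}

Condition (i) leaves the link arbitrary. For $\QX=N(\theta,\Sigma)$ it holds for every sketch with $\Lambda=\frac12\norm{\Sigma^{-1}}_{\mathrm{op}}^{1/2}$, by Pinsker's inequality.

\paragraph{Procedure.}
The inputs are a family $\Vc$ of $(B,W,\tau)$-affordable sketches and a failure probability $\delta$.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{Finite case.} If $\Vc=\{V_1,\dots,V_J\}$, put $\psi_{ij}=\psi_{V_i,V_j}$.

\emph{General case.} If $\Vc$ is any family of sketches of dimension at most $k$, put
\[
r=\frac1{m\sqrt d\,(\sqrt\beta+\Lambda)},\qquad\gamma=\min\Bigl\{1,\frac r{R\sqrt m}\Bigr\},\qquad J=(5/\gamma)^{kd}.
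\]
Choose a maximal subfamily $\{V_i\}$ whose projections are more than $\gamma$ apart in operator norm. Put $\psi_{ij}=M\psi_{V_i,V_j}$, where $M$ is the Markov operator that proposes $x'\sim N(x,r^2I)$ and accepts with probability $\min\{1,p(x')/p(x)\}$.
\item Let $L=2\lceil4\log(J^2/\delta)\rceil+1$. Form $L$ disjoint blocks of $n=\lfloor m/L\rfloor$ calibration points. Let $\widehat F_{ij}(q)$ be the median over the blocks of $n^{-1}\sum_{l\in\text{block}}\psi_{ij}(X_l)\ind\{S_l\le q\}$.
\item With $\varepsilon=2\tau+110\sqrt{K/n}$, return
\[
\widehat F(q)=\max_i\min_j\widehat F_{ij}(q),\qquad\widehat q=\inf\{q:\widehat F(q)\ge1-\alpha+\varepsilon\}.
\]
\end{enumerate}

\begin{theorem}[Calibration with an unknown sketch]\label{thm:cal}
Suppose that some member of $\Vc$ is sufficient for the score and that $m\ge L$. In the general case suppose also Assumption~\ref{ass:reg}. With probability at least $1-\delta$,
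\[
\sup_q|\widehat F(q)-F(q)|\ \le\ \varepsilon\ \le\ 2\tau+C\sqrt{\frac{B(1+\beta W^2)\log(2J/\delta)}m}.
\]
On this event the realised coverage satisfies $F(\widehat q)\ge1-\alpha$. If $F$ is continuous, it also satisfies $F(\widehat q)\le1-\alpha+2\varepsilon$.
\end{theorem}

\begin{proof}
Let $V\in\Vc$ be sufficient for the score. Put $f_q(x)=\Prob\{S\le q\mid X=x\}$, so that $f_q\in\Hc_V$ and $F(q)=\E_{\QX}f_q$. Let $F_{ij}(q)=\langle\psi_{ij},f_q\rangle$.

\emph{Bias.} We claim that there are at most $J$ indices, that $\norm{\psi_{ij}}\le6\sqrt K$, and that some index $i^*$ satisfies
\begin{equation}\label{eq:bias}
|F_{i^*j}(q)-F(q)|\le2\tau+14\sqrt{K/m}\qquad\text{for all }j\text{ and }q .
\end{equation}
In the finite case take $V_{i^*}=V$ and use Proposition~\ref{prop:glue}.

In the general case, write each projection as $OO^\top$ with $O\in\R^{d\times k}$ and $\norm O_{\mathrm{op}}\le1$. The matrices $O$ of the selected sketches are $\gamma/2$-separated in the unit ball of a normed space of dimension $kd$. By comparison of volumes there are at most $(1+4/\gamma)^{kd}\le J$ of them. By maximality, some $i^*$ has $\norm{\Pi_{V_{i^*}}-\Pi_V}_{\mathrm{op}}\le\gamma$. The Metropolis operator $M$ is a self-adjoint contraction of $L^2(\PX)$, which gives the norm bound.

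Fix $q$, write $f=f_q$, and let $\tilde f(x)=\E f(x+r\xi)$ with $\xi\sim N(0,I)$. Then $\tilde f$ lies in $\Hc_V$, takes values in $[0,1]$ and is $1/r$-Lipschitz. Either part of Assumption~\ref{ass:reg} gives
\[
|\E_{\QX}\tilde f-F(q)|\le\Lambda r\sqrt d\le1/m .
\]
The difference $|Mf-\tilde f|$ is pointwise at most the rejection probability. The source mean of that probability is the expected total variation between $\PX$ and its translate by $r\xi$. Since $\E\nabla U(X)=0$, translation by $v$ has relative entropy $\E[U(X+v)-U(X)]\le\beta\norm v^2/2$. Pinsker's inequality therefore gives
\[
\norm{Mf-\tilde f}^2\le r\sqrt{\beta d}\le1/m .
\]
Let $g=\tilde f\circ\Pi_{V_{i^*}}$. Then $|g(x)-\tilde f(x)|\le\gamma\norm x/r$, so $g-\tilde f$ has norm at most $m^{-1/2}$ in both $L^2(\PX)$ and $L^1(\QX)$. With $\psi=\psi_{V_{i^*},V_j}$ we obtain
\[
|F_{i^*j}(q)-\langle\psi,g\rangle|=|\langle\psi,Mf-g\rangle|\le12\sqrt{K/m}.
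\]
As $g\in\Hc_{V_{i^*}}$ takes values in $[0,1]$, Proposition~\ref{prop:glue} gives $|\langle\psi,g\rangle-F(q)|\le2\tau+m^{-1/2}+m^{-1}$. This proves \eqref{eq:bias}.

\emph{Fluctuation.} Fix $i,j$ and a block. After symmetrisation and sorting by score, the supremum over $q$ is bounded by the largest absolute partial sum of $\pm\psi_{ij}(X_l)/n$ with independent signs. Doob's $L^2$ inequality then bounds the expected uniform deviation of the block average from $F_{ij}$ by $4\norm{\psi_{ij}}/\sqrt n\le24\sqrt{K/n}$. So this deviation exceeds $96\sqrt{K/n}$ with probability at most $\frac14$. By Hoeffding's inequality, it does so in at least half of the blocks with probability at most $e^{-L/8}\le\delta/J^2$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:fluct}
\max_{i,j}\sup_q|\widehat F_{ij}(q)-F_{ij}(q)|\le96\sqrt{K/n}.
\end{equation}

\emph{Aggregation.} On this event, \eqref{eq:bias} and the symmetry $\widehat F_{ij}=\widehat F_{ji}$ give
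\[
F-\varepsilon\le\min_j\widehat F_{i^*j}\le\widehat F\le\max_i\widehat F_{ii^*}\le F+\varepsilon .
\]
Every $q$ with $\widehat F(q)\ge1-\alpha+\varepsilon$ has $F(q)\ge1-\alpha$. Thus $F(\widehat q)\ge1-\alpha$, by right-continuity if $\widehat q$ is finite and trivially if $\widehat q=+\infty$. Every $q<\widehat q$ has $F(q)<1-\alpha+2\varepsilon$, which gives the last claim.
\end{proof}

Fix $\tau$ and take $\Vc$ to be \emph{all} subspaces with $\QX\{w_V>B\}\le\tau$. By Proposition~\ref{prop:W}(i), accuracy $3\tau$ is then reached with a sample of size
\[
B\,(1+\beta R^2)\,d^2/\tau^2,
\]
up to logarithmic factors. The degree of this polynomial does not depend on $B$, on the accuracy or on the dimension of the sketch. The user need not know $B$ either, and can take the largest value that the available $m$ supports.

\subsection{Certifying and choosing the sketch}

For a common threshold, the relevant part of the leakage is
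\[
\Delta_S(V)=\sup_q\bigl|F(q)-\E_P[w_V\ind\{S\le q\}]\bigr| .
\]
The certificate for this quantity in \cite[Prop.\ 4.14]{source} has an error bound governed by the full chi-square divergence, and \cite[Sec.\ 8]{source} asks whether a cost of this kind is inevitable. It can be avoided once one candidate is known to be sufficient.

\begin{corollary}\label{cor:certify}
In the finite case of Theorem~\ref{thm:cal}, suppose $Q_{V_i}\ll P_{V_i}$ for all $i$, and let $\widehat\Delta_i=\sup_q|\widehat F(q)-\widehat F_{ii}(q)|$. With probability at least $1-\delta$, $|\widehat\Delta_i-\Delta_S(V_i)|\le2\varepsilon$ for every $i$, and any minimiser $\hat\imath$ of $\widehat\Delta_i$ has $\Delta_S(V_{\hat\imath})\le4\varepsilon$.
\end{corollary}

\begin{proof}
Since $\psi_{ii}=w_{V_i}\ind\{w_{V_i}\le B\}$, the function $F_{ii}$ is uniformly within $\tau$ of $\E_P[w_{V_i}\ind\{S\le\cdot\}]$. Combine this with \eqref{eq:fluct} and the bound on $|\widehat F-F|$. The second claim follows because $\Delta_S(V_{i^*})=0$.
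\end{proof}

\section{The Gaussian multi-index model}\label{sec:gauss}

\begin{example}\label{ex:gauss}
Let $\PX=N(0,I_d)$ and $\QX=N(\theta,I_d)$ with $\norm\theta=\mu$. The conditional law of the score is an arbitrary measurable function of $\Pi_Vx$, where $V$ is unknown, $\dim V\le k$ and $\norm{\Pi_V\theta}\le s$.
\end{example}

\begin{corollary}\label{cor:gauss}
Let $\varepsilon_0\in(0,1)$. In Example~\ref{ex:gauss}, Theorem~\ref{thm:cal} holds with $\varepsilon\le\varepsilon_0$ as soon as
\[
m\ \ge\ \exp\Bigl(\frac{s^2}2+s\sqrt{2\log(4/\varepsilon_0)}\Bigr)\cdot\frac{C\,(1+\mu^2)\,kd}{\varepsilon_0^2}\,\log\frac{2md(1+\mu)}\delta .
\]
\end{corollary}

\begin{proof}
Under the target, $\log w_V\sim N(\norm v^2/2,\norm v^2)$ with $v=\Pi_V\theta$. So $\QX\{w_V>B\}\le\varepsilon_0/4$ when $B$ is the exponential factor above. The two fibre laws differ by the translation $\theta-v$, so $W_V\le\mu$. Apply the theorem with $\beta=1$, $\Lambda=\frac12$ and $R^2=d+\mu^2$.
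\end{proof}

If $\norm{\Pi_V\theta}=s>0$, Proposition~\ref{prop:known} with $\tau=\frac12$ shows that order $e^{s^2/2}$ labels are necessary even when $V$ is known. So the leading exponent is the same with and without knowledge of the sketch. With no structural assumption, the same proposition requires order $e^{\mu^2/2}$ labels. For instance, let every coordinate move by one unit and let $s=O(\sqrt{\log d})$. Then the existence of the sketch alone reduces the sample size from $e^{d/2}$ to a polynomial in $d$.

\paragraph{A glued weight in closed form.}
The mechanism of Theorem~\ref{thm:main} can be seen directly in this model. Let $v=\Pi_V\theta$, $v'=\Pi_{V'}\theta$, $v_t=(1-t)v+tv'$ and $\ell_u(x)=e^{\langle u,x\rangle-\norm u^2/2}$. Put
\[
\psi(x)=\ell_{v'}(x)+\int_0^1\ell_{v_t}(x)\,\langle\theta-v',x-v_t\rangle\dd t .
\]
For bounded $f$ and $H(u)=\E_{\PX}f(X+u)$,
\[
\langle\psi,f\rangle=H(v')+\int_0^1\langle\nabla H(v_t),\theta-v'\rangle\dd t .
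\]
If $f\in\Hc_{V'}$, the integrand vanishes and $H(v')=H(\theta)$. If $f\in\Hc_V$, we may replace $\theta-v'$ by $v-v'$, and the right-hand side becomes $H(v)=H(\theta)$. In both cases $\psi$ reproduces the target mean. Only the short vectors $v_t$ are exponentiated, and the long vector $\theta$ enters linearly.

\section{The cost of an unknown sketch is unavoidable}\label{sec:lb}

One might hope that the three costs in Theorem~\ref{thm:cal} could be made to add. In the worst case they multiply, even for a standard Gaussian source.

\begin{theorem}[Minimax lower bound]\label{thm:lb}
Let $\alpha\in(0,1)$, let $k\ge2$ be an integer, and put $N=\lceil\log_2(8k)\rceil$ and $J=(N+1)^k$. Let $B\ge17$ and $W\ge4N$. For $\PX=N(0,I_{2k+1})$ and $S=Y$, there are a target $\QX$ and $J$ sketches, all $(B,W,0)$-affordable, with the following property. For every $m$ and every threshold rule there is a kernel, with continuous $F$ and with one of these sketches sufficient, for which the risk is at least
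\[
c_\alpha\min\Bigl\{1,\ N^{-3/2}\sqrt{\frac{B(1+W^2)\log J}m}\Bigr\}.
\]
Here $c_\alpha>0$ depends only on $\alpha$, and $N$ is of order $\log\log J$.
\end{theorem}

\paragraph{Idea of the construction.}
The target lives on $k$ cells, each of source probability about $1/(kB)$. In cell $c$ it displaces one coordinate by about $W$, and the sufficient direction is tilted towards that coordinate by an unknown integer multiple $n_c$ of a small angle. The link is periodic, so the target response law depends on the parity of $n_c$. Two priors with matching moments, one on even and one on odd integers, remain indistinguishable until each cell holds nearly $W^2$ observations. The details are in Appendix~\ref{app:lb}.

\paragraph{Computation.}
The rule of Theorem~\ref{thm:cal} examines exponentially many sketches. Superpolynomial time is unavoidable under a standard assumption. In the \emph{continuous learning with errors} (CLWE) problem, one observes i.i.d.\ pairs with $X\sim N(0,I_d)$ and must decide between two cases. Either $Y$ is uniform on $[0,1)$ and independent of $X$, or
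\begin{equation}\label{eq:clwe}
Y=\bigl(2\sqrt d\,\langle u,X\rangle+\xi/d\bigr)/\sqrt{2\pi}\pmod1,
\end{equation}
where $\xi\sim N(0,1)$ and $u$ is a hidden uniformly random unit vector. Bruna, Regev, Song and Tang \cite{brst} prove that a polynomial-time distinguisher would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalisation, \eqref{eq:clwe} has frequency $2\sqrt d$ and noise level $1/d$.

\begin{theorem}[A computational gap]\label{thm:hard}
Fix $\alpha\in(0,1)$. Let $\PX=N(0,I_d)$, $\QX=N(0,d^{-2}I_d)$ and $S=\operatorname{dist}(Y,\mathbb Z)$. Consider the task of returning $\widehat q$ with $F(\widehat q)\in[1-\alpha,1-\alpha/2]$, with probability at least $\frac23$, for every kernel that has continuous $F$ and a one-dimensional sufficient sketch. This can be done with $O_\alpha(d^3\log(2d))$ source labels. Any rule that does it in polynomial time solves CLWE in polynomial time.
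\end{theorem}

\begin{proof}
Every line $V$ has $w_V\le d$ and $W_V^2\le d$. Assumption~\ref{ass:reg}(i) holds with $\Lambda=d$ and $R^2=d$. Theorem~\ref{thm:cal} with $k=1$, $\tau=0$ and $\varepsilon\le\alpha/4$ gives the first claim.

Both CLWE cases are source laws for kernels of the stated kind. In the uniform case $F(q)=2q$ on $[0,\frac12]$, so success implies $\widehat q\ge(1-\alpha)/2$. In case \eqref{eq:clwe}, the target response before reduction modulo one is a centred Gaussian whose variance tends to zero. So $F((1-\alpha)/2)>1-\alpha/2$ for large $d$, and success implies $\widehat q<(1-\alpha)/2$. Comparing $\widehat q$ with $(1-\alpha)/2$ distinguishes the cases with advantage at least $\frac13$.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

\paragraph{Two prices of shift.}
Shift inside a sufficient sketch is charged through its likelihood ratio, whether or not the sketch is known. Shift outside the sketch is free when the sketch is known, and is charged through its squared Wasserstein distance when it is not. For a strongly log-concave source, Proposition~\ref{prop:W}(ii) makes the second charge at most linear in $\KL(\QX\|\PX)$, whereas full weighting is typically exponential in that quantity. Convexity is what permits this. Example~\ref{ex:clusters} has $\nabla^2U\preceq I$, $B=2$ and $W\le2D$, and it violates only the lower Hessian bound in Assumption~\ref{ass:source}.

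\paragraph{What is assumed.}
The results are theoretical, and we report no experiments. The calibration rule uses both covariate laws. It also assumes that an affordable sufficient sketch exists. This assumption cannot be verified from a small source sample, because the kernel could change on a set that carries target mass and is never sampled, as in Proposition~\ref{prop:known}.

\paragraph{Open problems.}
First, for the family of all subspaces the upper bound contains $kd$, while Theorem~\ref{thm:lb} accounts only for $k$. The exact polynomial remains to be determined. Second, we do not know the best bound for log-concave sources with a hard boundary, to which Lemma~\ref{lem:transport} applies but Lemma~\ref{lem:blocks} does not. Third, for nonlinear sketches the adapted metric varies from point to point, and a curvature condition would have to replace log-concavity. Fourth, Theorem~\ref{thm:hard} uses a highly oscillatory link. It would be useful to know which classes of links admit a polynomial-time rule whose sample size is linear in $B$.

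\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:lb})}\label{app:lb}

\emph{Construction.} Write the covariate as $(x_0,z_1,\dots,z_k,x_1,\dots,x_k)$. Put $b=17/B$ and $\mu=\sqrt{W^2-1}$, so that $\mu\ge\pi N$. Choose disjoint intervals $I_1,\dots,I_k$, each of standard Gaussian mass $b/k$. Under $\QX$, draw $c$ uniformly from $\{1,\dots,k\}$. Given $c$, the coordinates are independent:
\begin{itemize}[leftmargin=1.8em,itemsep=0pt]
\item $x_0$ is standard Gaussian conditioned on $I_c$, and $x_c=\mu$;
\item $z_c$ is uniform on $\{z\in[0,1]:\cos(2\pi Nz)\ge0\}$;
\item all other coordinates are standard Gaussian.
\end{itemize}
For $\mathbf n\in\{0,\dots,N\}^k$ let $A_c=n_c/(2N\mu)$. Let $V_{\mathbf n}$ be the sketch with orthonormal coordinates $x_0$ and $u_c=(z_c+A_cx_c)/\sqrt{1+A_c^2}$, for $c\le k$. Fix $\lambda\in(0,\frac12]$. When $x_0\in I_c$, let the response have density
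\[
1+\lambda\sin\bigl(2\pi y-2\pi N(z_c+A_cx_c)\bigr),\qquad y\in[0,1].
\]
When $x_0$ lies in none of the intervals, let it be uniform on $[0,1]$. Then $V_{\mathbf n}$ is sufficient.

\emph{Affordability.} The ratio for $x_0$ is $1/b$ on the union of the intervals. Given $x_0\in I_c$, the target law of $u_c$ is supported on $[0,\frac32]$ and has density at most $2\sqrt{1+A_c^2}\le2.1$. The standard Gaussian density exceeds $0.129$ there. The other sketch coordinates are independent standard Gaussians. Hence $w_{V_{\mathbf n}}\le17/b=B$.

Given the sketch, the fibre coordinate $(x_c-A_cz_c)/\sqrt{1+A_c^2}$ is a constant in $[0,\mu]$ under the target and is standard Gaussian under the source. The other fibre coordinates have the same law under both. So $W_{V_{\mathbf n}}^2\le\mu^2+1=W^2$.

\emph{Separation.} Under the target, the phase in cell $c$ is $2\pi Nz_c+\pi n_c$. Also $\E\cos(2\pi Nz_c)=2/\pi$ and $\E\sin(2\pi Nz_c)=0$. If all $n_c$ are even, or all are odd, the coverage is therefore respectively
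\[
F_\pm(q)=q\pm\lambda(1-\cos2\pi q)/\pi^2,\qquad q\in[0,1].
\]
Clipping a threshold to $[0,1]$ does not change its coverage. The two absolute errors sum to
\begin{equation}\label{eq:sep}
2\max\bigl\{|q-(1-\alpha)|,\ \lambda(1-\cos2\pi q)/\pi^2\bigr\}\ge c'_\alpha\lambda .
\end{equation}
Here $c'_\alpha>0$, because the continuous functions $|q-(1-\alpha)|$ and $1-\cos2\pi q$ have no common zero on $[0,1]$.

\emph{Indistinguishability.} Under the two priors, let the $n_c$ be independent $\mathrm{Bin}(N,\frac12)$ variables conditioned to be even, or conditioned to be odd. For a single cell the priors differ by $2^{1-N}\sum_n(-1)^n\binom Nn\delta_n$.

Condition on the $x_0$-coordinates of the sample, and let $m_c\sim\mathrm{Bin}(m,b/k)$ be the number of points in cell $c$. Under either prior the cells are then independent. One observation in cell $c$ has density
\[
\ell_a=1+\lambda\sin(2\pi y-2\pi Nz_c-ax_c),\qquad a=\pi n_c/\mu,
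\]
with respect to Gaussian covariates and a uniform response. Extend $\ell_a$ to complex $a=a_1+\mathrm ia_2$ with $|a_2|\le1$. We have $\int\ell_a=1$, $\ell_{a_1}\ge\frac12$ and $|\ell_a-\ell_{a_1}|\le\lambda|\sinh(a_2x_c)|$. By Cauchy--Schwarz,
\[
\Bigl(\int|\ell_a|\Bigr)^2\le\int\frac{|\ell_a|^2}{\ell_{a_1}}=1+\int\frac{|\ell_a-\ell_{a_1}|^2}{\ell_{a_1}}
\le1+\lambda^2\bigl(e^{2a_2^2}-1\bigr)\le e^{8\lambda^2a_2^2}.
\]
The joint density $g(a)=\ell_a^{\otimes m_c}$ of the cell is thus entire in $a$, with $\norm{g(a)}_{L^1}\le e^{4m_c\lambda^2a_2^2}$ for $|a_2|\le1$. Cauchy's formula on circles of radius $\varrho=\pi N/\mu\le1$ gives
\[
\sup_{a\in\R}\norm{g^{(N)}(a)}_{L^1}\le N!\,\varrho^{-N}e^{4m_c\lambda^2\varrho^2}.
\]
The total variation between the two mixtures in cell $c$ is $2^{-N}$ times the $L^1$ norm of the $N$th finite difference of $g$ with step $\pi/\mu$. It is therefore at most
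\[
2^{-N}(\pi/\mu)^N\,N!\,\varrho^{-N}e^{4m_c\lambda^2\varrho^2}\le2^{-N}e^{4m_c\lambda^2\varrho^2}.
\]
Since $4\lambda^2\varrho^2\le1$, we have $\E e^{4m_c\lambda^2\varrho^2}\le\exp(8mb\lambda^2\varrho^2/k)$. Choose
\[
\lambda=\min\Bigl\{\frac12,\ \sqrt{\frac k{8mb\varrho^2}}\Bigr\}
=\min\Bigl\{\frac12,\ \frac\mu{\pi N}\sqrt{\frac{kB}{136\,m}}\Bigr\}.
\]
Summing over the cells, the two mixtures of sample laws are within $k2^{-N}e\le e/8<\frac12$ in total variation.

\emph{Conclusion.} By \eqref{eq:sep} and (F5), some kernel has risk at least $c'_\alpha\lambda/4$. Finally, $\mu^2\ge(1+W^2)/2$ and $k\ge(\log J)/N$, which gives the stated bound.\qed

\section{Standard facts}\label{app:facts}

\begin{enumerate}[leftmargin=2.6em,itemsep=3pt]
\item[(F1)] (Pr\'ekopa; Brascamp--Lieb \cite{bl}.) A convolution of log-concave densities is log-concave. If a density $e^{-\Psi}$ on a Euclidean space has $\nabla^2\Psi\succeq\sigma^{-2}I$, then $\Var g\le\sigma^2\Lip(g)^2$ for every Lipschitz $g$.
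\item[(F2)] (Brenier; McCann \cite{mccann}; see \cite[Chs.\ 2, 4, 5]{villani1}.) Let $\rho_0,\rho_1$ be densities on $\R^d$ of equal positive mass and finite second moment. There is a convex $\phi$ such that $T=\nabla\phi$ transports $\rho_0$ to $\rho_1$ at minimal quadratic cost. For each $t\in[0,1]$, the image of $\rho_0$ under $T_t=(1-t)\,\mathrm{id}+tT$ has a density $\rho_t$, and
\[
\rho_0(x)=\rho_t(T_tx)\det\bigl((1-t)I+t\nabla^2\phi(x)\bigr)
\]
for $\rho_0$-almost every $x$, where $\nabla^2\phi\succeq0$ is the Alexandrov Hessian. For a measurable family of pairs of probability measures, optimal couplings can be chosen measurably \cite[Cor.\ 5.22]{villani2}.
\item[(F3)] (Borell \cite{borell}.) If $X$ is log-concave and $r\ge2$, then $(\E\norm X^r)^{1/r}\le Cr(\E\norm X^2)^{1/2}$.
\item[(F4)] (Talagrand's inequality; see \cite{ov}.) If $\rho=e^{-\Psi}$ with $\nabla^2\Psi\succeq\beta_0I$ and $\beta_0>0$, then $W_2^2(\nu,\rho)\le2\KL(\nu\|\rho)/\beta_0$ for every probability measure $\nu$.
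\item[(F5)] (Le Cam.) Let two data laws be within $\frac12$ in total variation, and let two nonnegative losses sum to at least $s$ at every decision. Then every rule has expected loss at least $s/4$ in one of the two cases. This follows by integrating the sum of the losses against the minimum of the two laws.
\end{enumerate}

\end{document}
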